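# Shuffling PageRank Pushes on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximate PageRank vector is computed by a sequence of push operations, which specifies how often each vertex is pushed and in what order. We ask how much is lost if the counts are kept and the order is forgotten. On a directed graph the slowdown can be nearly linear in the number of vertices. We show that on every undirected graph it is at most logarithmic. If a sequence pushes vertices of total volume $k$, then a random sequence with the same frequencies, $O(\log(k/\eta))$ times as long, recovers in expectation all but $\eta$ of the probability that the original computes. For small constant $\eta$, this is optimal up to a factor $O((\log\log k)^2)$. Grouping the pushes by the sweep order of the output reduces the slowdown to $O(\log\log B+\log(1/\eta))$, where $B$ is the original cost.

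It follows that the least cost of producing a nonnegative approximate PageRank vector by pushes can be read from its Lovász-Simonovits curve, up to a logarithmic factor and a small constant loss of probability. We also obtain a bicriteria approximation algorithm for the cheapest sequence that captures most of the PageRank of a given set.

## 1 Introduction

Many local graph algorithms spread probability from a starting vertex by updating one vertex at a time. The standard example is the algorithm `ApproximatePR` of Andersen, Chung, and Lang [2]. It pushes any vertex whose residual is at least $\epsilon$ times its degree, and with teleport probability $\alpha$ it runs in time $O(1/(\epsilon\alpha))$ however the vertices are chosen. Their implementation uses a FIFO queue, and the choice of queue has been studied since [3, 13].

Changing the queue changes two things: the number of pushes at each vertex, and the way those pushes are interleaved. The second looks as if it should matter a great deal. A well-ordered pass can carry probability through many vertices, while a badly ordered pass moves it one step. On a directed cycle this is exactly what happens.

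Two lines of work limit this effect on undirected graphs. Varga [12] and Gürbüzbalaban, Ozdaglar, Parrilo, and Vanli [8] bound how much a cyclic order can improve the asymptotic convergence rate for symmetric M-matrices. These results concern periodic sequences that update every vertex equally often, which local algorithms do not do. Paterson, Peres, Thorup, Winkler, and Zwick [11] and Florescu, Peres, and Rácz [6] prove lower bounds for arbitrary sequences of moves. They treat particular spaces, including the line, lattices, the comb, and graphs on which random walk has positive speed and entropy.

In this paper, we treat every sequence of pushes on every undirected graph. Our results are the following.

- Any sequence can be replaced by an evenly spaced or random sequence with the same frequencies. To lose only $O(\eta)$ probability, it suffices to multiply the counts by $O(\log(k/\eta))$, where $k$ is the volume of the pushed vertices. The replacement does not depend on $\alpha$ or on the starting distribution (Theorem 2).
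- If the pushes are grouped into phases that follow the sweep order of the output, a factor $O(\log\log B+\log(1/\eta))$ suffices, where $B$ is the cost of the sequence (Theorem 3).
- Producing a nonnegative approximate PageRank vector $p$ by pushes costs $\frac1\alpha\big(\sum_u\sqrt{d(u)p(u)}\big)^2$, up to a logarithmic factor and a small constant loss of probability (Theorem 4). In the same sense, we solve the control problem of [6] on all graphs (Corollary 1).
- Let a set have PageRank probability $\mu$ in a connected graph with $n$ vertices and arbitrary positive integer push costs. For small constant $\delta$, we can find a sequence that captures a $1-25\delta$ fraction of $\mu$, at $O(\log\log(n/(\alpha\mu)))$ times the optimal cost of capturing a $1-\delta$ fraction (Theorem 5).

These results come from one fact about random walks. Suppose that a sequence contains each vertex $u$ exactly $N(u)$ times, and charge a walk $1/N(u)$ for each visit to $u$. Then the longest initial part of the walk that occurs as a subsequence has total charge $O(\log k)$, with an exponential tail (Theorem 1). The proof begins with the classical energy identity for relaxation methods; quadratic energies also drive the lower bounds in [6, 11]. We turn this identity into a bound on an operator norm and iterate it using Kac's moment method [5].

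Our subject is the push operation itself. Algorithms that also call linear system solvers now compute approximate PageRank vectors faster than `ApproximatePR` when $\alpha$ is small [4, 9]. We do not improve their running times, and our lower bounds do not apply to them.

## 2 Preliminaries

Let $G=(V,E)$ be an undirected, unweighted graph with $n$ vertices, none of them isolated. We write $d(u)$ for the degree of $u$, $\mathrm{vol}(S)=\sum_{u\in S}d(u)$ for the volume of a set, and $\chi_u$ for the indicator vector of $u$. Let $P$ be the transition matrix of simple random walk, and let $W=\frac12(I+P)$. For $\alpha\in(0,1)$, the PageRank vector of a starting vector $s$ is the solution of
$$\mathrm{pr}_\alpha(s)=\alpha s+(1-\alpha)\,\mathrm{pr}_\alpha(s)W.$$
Unless we say otherwise, $s$ is a probability distribution. All five theorems remain true, with the same proofs, when $W$ is replaced by $P$.

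### 2.1 Pushes and schedules

We will need pushes for slightly more general walks. A *reversible chain* consists of positive weights $\pi$ on $V$ and a nonnegative matrix $Q$ with row sums at most 1, such that $\pi(u)Q(u,w)=\pi(w)Q(w,u)$. Its stopping probability at $u$ is $\kappa(u)=1-\sum_wQ(u,w)$. Starting from $p=0$ and $r=s$, we apply the following operation.

> `push`$(u)$:
> 1. Let $\rho=r(u)$, and set $r(u)=0$.
> 2. Add $\rho\,Q(u,w)$ to $r(w)$ for every $w$, including $w=u$.
> 3. Add $\rho\,\kappa(u)$ to $p(u)$.

The *PageRank chain* has $\pi=d$ and $Q=(1-\alpha)W$. For this chain the operation is the push of [2], which maintains $p=\mathrm{pr}_\alpha(s-r)$. Our theorems concern the PageRank chain, and our lemmas hold for every reversible chain.

A *schedule* $\sigma$ is any finite sequence of vertices to be pushed, and its *output* is the final vector $p$. We write $N(u)$ for the number of pushes at $u$, and $S$ for the set where $N(u)>0$. The *volume* of $\sigma$ is $k=\mathrm{vol}(S)$, and its *cost* is $B=\sum_ud(u)N(u)$. If another schedule has output $p'$, its *loss* relative to $\sigma$ is $\sum_u(p(u)-p'(u))_+$.

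The *odometer* $x$ is defined by letting $\pi(u)x(u)$ be the total amount pushed from $u$. It is linear in the starting vector, and we write $x[s]$ when that vector varies. For the PageRank chain, $x(u)=p(u)/(\alpha d(u))$. Thus the superlevel sets of $x$ are sweep sets of $p$.

### 2.2 Walks, loads, and energy

Let $X_0,X_1,\dots,X_{\zeta-1}$ be a walk of the chain started from $s$, which stops at $X_{\zeta-1}$ if $\zeta<\infty$. Let $L$ be the largest $\ell\le\zeta$ such that $X_0,\dots,X_{\ell-1}$ is a subsequence of $\sigma$. We call $X_0,\dots,X_{L-1}$ the *served part* of the walk. The event $i<L$ is determined by $X_0,\dots,X_i$.

**Proposition 1.** *The output satisfies $p(u)=\Pr[L=\zeta,\ X_{\zeta-1}=u]$, and $\pi(u)x(u)$ is the expected number of visits to $u$ in the served part. The loss of another schedule is at most the probability that it does not contain the served part as a subsequence.*

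Given rates $\nu:V\to[0,\infty)$, the *$\nu$-load* of a sequence of vertices $\gamma$ is $\sum_i1/\nu(\gamma_i)$, where $1/0=\infty$. The following schedule depends only on the rates.

> `Spread`$(\nu)$:
> 1. For each vertex $u$ and each integer $1\le i\le\nu(u)$, create a push at $u$ with time stamp $i/\nu(u)$.
> 2. Perform the pushes in order of time stamp, breaking ties arbitrarily.

**Proposition 2.** `Spread`$(\nu)$ *pushes each vertex $u$ at most $\nu(u)$ times, and contains every sequence of $\nu$-load at most 1 as a subsequence.*

Both propositions are proved in the Appendix.

For a function $f$ on $V$, let $Qf(u)=\sum_wQ(u,w)f(w)$ and $Mf(u)=\pi(u)(f(u)-Qf(u))$. By reversibility, the residual and odometer satisfy $r=s-Mx$ after every push. The *energy* $\mathcal E(f,g)=\langle f,Mg\rangle$ can be written as
$$\mathcal E(f,g)=\tfrac12\sum_{u,w}\pi(u)Q(u,w)(f(u)-f(w))(g(u)-g(w))+\sum_u\pi(u)\kappa(u)f(u)g(u).\tag{1}$$

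## 3 A load bound for random walks

Fix a nonempty schedule $\sigma$. For $U\subseteq S$, let
$$\Theta_U=\sum_{i<L,\ X_i\in U}\frac1{N(X_i)}.$$
Then $\Theta=\Theta_S$ is the $N$-load of the served part. It can be as large as $|S|$, but the next theorem shows that it is rarely much more than $\log k$.

**Theorem 1.** *For any nonempty schedule of volume $k$, any starting distribution, and $Q=(1-\alpha)W$ with $\alpha\in[0,1)$,*
$$\mathbb E\,e^{\Theta/3}\le4k.$$

The first lemma shows that a large odometer cannot be built from few pushes. The truncation at $\lambda$ will be needed in Section 5.

**Lemma 1.** *Let $s$ be any nonnegative vector, let $\lambda\in(0,\infty]$, and let $z=\min(x[s],\lambda)$. Then*
$$\mathcal E(z,z)+\sum_{u\in S}\frac{\pi(u)z(u)^2}{N(u)}\le2\langle s,z\rangle.$$

**Proof.** Let $x_t$ and $r_t$ be the odometer and residual after $t$ pushes. Put $y=x-z$ and $f_t=\max(x_t,y)$, so that $f_t$ increases from $y$ to $x$. We follow the quantity $F(f)=2\langle s,f\rangle-\mathcal E(f,f)$.

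Suppose that push $t+1$ is at $u$. It raises $f_t(u)$ by some $\Delta\le r_t(u)/\pi(u)$ and changes no other coordinate. If $\Delta>0$, then $f_{t+1}\ge x_{t+1}$ with equality at $u$. The off-diagonal entries of $M$ are nonpositive, so
$$(s-Mf_{t+1})(u)\ge r_{t+1}(u)=Q(u,u)r_t(u)\ge Q(u,u)\pi(u)\Delta.$$
It follows that
$$F(f_{t+1})-F(f_t)=2\Delta\,(s-Mf_{t+1})(u)+\pi(u)(1-Q(u,u))\Delta^2\ge\pi(u)\Delta^2.$$
The $N(u)$ increments at $u$ add up to $z(u)$. By Cauchy-Schwarz,
$$\sum_{u\in S}\frac{\pi(u)z(u)^2}{N(u)}\le F(x)-F(y)=2\langle s,z\rangle-\mathcal E(z,z)-2\mathcal E(y,z).$$
Both $y$ and $z$ are nonnegative, nondecreasing functions of $x$, so $\mathcal E(y,z)\ge0$ by (1). □

For $U\subseteq S$, define $\langle f,g\rangle_U=\sum_{u\in U}\pi(u)f(u)g(u)/N(u)$, and let $\|\cdot\|_U$ be the associated seminorm.

**Lemma 2.** *For any $U\subseteq S$, we have $\mathbb E\,e^{\Theta_U/3}\le1+\|x\|_U\|1\|_U$.*

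**Proof.** Let $\theta=1/N$ on $U$ and $\theta=0$ elsewhere. For $f\ge0$, let $\mathcal Af=x[\pi\theta f]$, where the product is pointwise. Lemma 1 with $\lambda=\infty$ gives $\|\mathcal Af\|_U^2\le2\langle f,\mathcal Af\rangle_U$, and hence
$$\|\mathcal Af\|_U\le2\|f\|_U.\tag{2}$$

For $j\ge1$, define $g_j$ by
$$\pi(u)g_j(u)=\mathbb E\sum_{i_1\le\dots\le i_j<L}\theta(X_{i_1})\cdots\theta(X_{i_{j-1}})\,\mathbf 1[X_{i_j}=u].$$
Then $g_1=x$. To bound $g_{j+1}$, fix $i_1\le\dots\le i_j$ and condition on the walk up to time $i_j$, with $X_{i_j}=w$. The rest of the walk is a fresh walk from $w$. If $i_{j+1}<L$, then $X_{i_j},\dots,X_{i_{j+1}}$ is a subsequence of $\sigma$, so it lies in the served part of this fresh walk. The expected number of such indices with $X_{i_{j+1}}=u$ is therefore at most $\pi(u)\,x[\chi_w](u)$. Summing gives
$$g_{j+1}\le\sum_w\pi(w)\theta(w)g_j(w)\,x[\chi_w]=\mathcal Ag_j.$$

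By (2), $\|g_j\|_U\le2^{j-1}\|x\|_U$. Expanding $\Theta_U^j$ and sorting the indices, we obtain
$$\mathbb E\,\Theta_U^j\le j!\,\langle g_j,1\rangle_U\le j!\,2^{j-1}\|x\|_U\|1\|_U.$$
The lemma follows because $\sum_{j\ge1}2^{j-1}/3^j=1$. □

**Proof of Theorem 1.** Stopping the walk can only decrease $\Theta$, so we may take $\alpha=0$. By averaging, we may take $s=\chi_v$. If $v\notin S$, then $\Theta=0$. Otherwise let $U$ be the component of $v$ in the subgraph induced by $S$. The served part stays in $U$, so $\Theta=\Theta_U$.

Let $w$ minimize $N$ over $U$, so that $\|1\|_U^2\le k/N(w)$. There is a path from $v$ to $w$ with at most $k-1$ edges, and $\mathcal E(x,x)\ge\frac12\sum_{\{a,b\}\in E}(x(a)-x(b))^2$. Write $x(v)$ as $x(w)$ plus the differences along this path. Cauchy-Schwarz and Lemma 1 give
$$x(v)^2\le\big(2(k-1)+N(w)\big)\big(\mathcal E(x,x)+\|x\|_U^2\big)\le2kN(w)\cdot2x(v).$$
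Thus $\|x\|_U^2\le2x(v)\le8kN(w)$, and $\|x\|_U\|1\|_U\le\sqrt8\,k$. Now apply Lemma 2. □

## 4 Shuffling a schedule

We can now discard the order of a schedule and keep only its counts.

**Theorem 2.** *Let $\sigma$ be a nonempty schedule with counts $N$, length $T$, and volume $k$. Let $\eta\in(0,1)$ and $K=\lceil3\ln(4k/\eta)\rceil$. For every $\alpha\in(0,1)$ and every starting distribution:*

1. `Spread`$(KN)$ *has loss at most $\eta$ relative to $\sigma$.*
2. *A schedule of $4KT$ independent pushes, each at $u$ with probability $N(u)/T$, has expected loss at most $2\eta$.*

**Proof of Theorem 2.** By Theorem 1, $\Pr[\Theta>K]\le\eta$. When $\Theta\le K$, the served part has $KN$-load at most 1. The first claim follows from Propositions 1 and 2.

For the second claim, fix a served part with $\Theta\le K$ and match it greedily to an infinite sequence of random pushes. The waiting times are independent, and the waiting time $Y$ for a vertex $u$ is geometric with parameter $N(u)/T$. With $\beta=(1-\frac1{2T})^{-1}$,
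$$\mathbb E\,\beta^Y=\Big(1-\frac1{2N(u)}\Big)^{-1}\le e^{1/N(u)}.$$
The total waiting time therefore exceeds $4KT$ with probability at most $e^K\beta^{-4KT}\le e^{-K}\le\eta$. □

The new output has the form $\mathrm{pr}_\alpha(s-r')$ with $r'\ge0$, and it is supported within $S$. Its residual need not meet a threshold that the original residual met. However, the mixing theorem of [2] asks only for a lower bound on the probability of some set, and in part 1 every such bound is preserved up to $\eta$.

The factor $K$ in part 2 cannot be reduced by much, and the graph must be undirected. The examples are given in the Appendix.

**Proposition 3.** *Suppose that a schedule of length $T$ is replaced by $KT$ independent pushes with the same frequencies. There are examples in which expected loss at most $\eta$ requires:*

1. *$K=\Omega(\log k/(\log\log k)^2)$, for $\eta=2^{-10}$ and arbitrarily large $k$;*
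2. *$K=\Omega(\log(1/\eta))$, for arbitrarily small $\eta$;*
3. *$K=\Omega(n/\log n)$, for $\eta=2^{-10}$, on a directed cycle with $n$ vertices.*

## 5 Pushing in sweep order

In the first of these examples, the schedule gains by finishing with vertices of high PageRank per degree before it turns to lower ones. In this section, we show that this accounts for the advantage of any order, up to a doubly logarithmic factor.

The schedule below takes rates $\nu$, a nonnegative *guide* $y$, and levels $\lambda_j=\lambda_0R^j$, where $\lambda_0>0$ and $y\le\lambda_J$.

> `Phases`$(y,\nu)$: For $j=J,J-1,\dots,1$:
> 1. Let $U_j=\{u:\lambda_{j-1}<y(u)\le\lambda_{j+1}\}$.
> 2. Run `Spread` with rates $\nu$ on $U_j$ and 0 elsewhere.

Each vertex belongs to at most two of the sets $U_j$, so $u$ is pushed at most $2\nu(u)$ times. When $y=x$, each $U_j$ is an interval of the sweep order of $p$.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and a starting distribution, and let $\sigma$ have counts $N$, odometer $x$, and cost $B\ge3$. For any $\eta\in(0,\frac12]$, there are levels for which* `Phases`$(x,KN)$ *has loss at most $2\eta$, with*
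$$J=O(\log(B/\eta)),\qquad K=O(\log\log B+\log(1/\eta)).$$

The proof uses two properties of the served part. It seldom climbs far back up the sweep order, and it collects little load within any band of that order.

**Lemma 3.** *Let $\lambda>0$ and $R\ge2$.*

1. *With probability at least $1-8/R$, the served part does not visit $\{x>R\lambda\}$ after visiting $\{x\le\lambda\}$.*
2. *For $U=\{\lambda<x\le R\lambda\}$, we have $\Pr[\Theta_U>K]\le3Re^{-K/3}$.*

**Proof.** Let $V_0=\{x\le\lambda\}$ and $V_1=\{x>R\lambda\}$. Let $h(w)$ be the probability that the walk from $w$ reaches $V_1$ without visiting $V_0$. Then $h=0$ on $V_0$, $h=1$ on $V_1$, and $Mh=0$ elsewhere.

If the served part climbs from $V_0$ to $V_1$, then after some served visit to $V_0$ the walk reaches $V_1$ without returning to $V_0$. By the Markov property, this has probability at most
$$\sum_{u\in V_0}\pi(u)x(u)\,Qh(u)\le-\lambda\sum_{u\in V_0}Mh(u)\le\lambda\sum_{u\in V_1}Mh(u)=\lambda\,\mathcal E(h,h).$$
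The second inequality holds because $\sum_uMh(u)=\mathcal E(1,h)\ge0$.

Let $z=\min(x,R\lambda)$ and $f=(z-\lambda)_+/((R-1)\lambda)$. Since $f=h$ on $V_0\cup V_1$, we have $\mathcal E(h,f-h)=0$. By (1) and Lemma 1,
$$\mathcal E(h,h)\le\mathcal E(f,f)\le\frac{\mathcal E(z,z)}{(R-1)^2\lambda^2}\le\frac{2R}{(R-1)^2\lambda}\le\frac8{R\lambda}.$$
This proves the first claim.

For the second, Lemma 1 at level $\lambda$ gives $\lambda^2\|1\|_U^2\le2\lambda$. Hence $\|x\|_U\|1\|_U\le R\lambda\|1\|_U^2\le2R$, and the claim follows from Lemma 2 and Markov's inequality. □

A sequence of vertices on which $y>\lambda_0$ splits into consecutive, possibly empty *pieces*, numbered $J,\dots,1$. Piece $j$ consists of the positions at which the running minimum of $y$ lies in $(\lambda_{j-1},\lambda_j]$. We call the sequence *admissible* if $y>\lambda_0$ along it and piece $j$ lies in $U_j$ for every $j$. By Proposition 2, `Phases`$(y,\nu)$ contains every admissible sequence whose pieces each have $\nu$-load at most 1.

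We call a vertex $u$ *faithful* if $y(u)>\lambda_0$ and $y(u)/2\le x(u)\le y(u)$.

**Lemma 4.** *Let $\eta\in(0,1)$, $R=32J/\eta$, and $K=3\ln(12JR^2/\eta)$. Outside an event of probability $\eta$, if the served part visits only faithful vertices, then it is admissible and each piece has $N$-load at most $K$.*

**Proof.** Suppose that all served vertices are faithful. If piece $j$ leaves $U_j$, then the served part visits $\{x\le\lambda_j\}$ and later $\{x>(R/2)\lambda_j\}$. By Lemma 3, this has probability at most $16/R$.

The faithful vertices of $U_j$ lie in $\{\lambda_{j-1}/2<x\le\lambda_{j+1}\}$. By Lemma 3 with ratio $2R^2$, the load collected there exceeds $K$ with probability at most $6R^2e^{-K/3}$. Each of these $2J$ bounds equals $\eta/(2J)$. □

**Proof of Theorem 3.** Take $y=x$, $\lambda_0=\eta/B$, and $J=\lceil\log_2(B^2/\eta)\rceil$, with $R$ and $K$ as in Lemma 4. A push moves at most one unit of probability, so $x\le B\le\lambda_J$. The unfaithful vertices are those with $x\le\lambda_0$, and the expected number of served visits to them is at most $\lambda_0\mathrm{vol}(S)\le\eta$. By Lemma 4, `Phases`$(x,KN)$ contains the served part with probability at least $1-2\eta$. Proposition 1 completes the proof. □

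## 6 The cost of an approximate PageRank vector

Suppose now that a push at $u$ costs $c(u)>0$. For a nonnegative vector $p$, define
$$\Gamma(p)=\frac1\alpha\Big(\sum_u\sqrt{c(u)p(u)}\Big)^2.$$
For the usual costs $c=d$, the sum is $\int_0^{\mathrm{vol}(V)}\sqrt{p'[t]}\,dt$. Here $p[t]$ is the Lovász-Simonovits curve, the concave curve that has slope $p(u)/d(u)$ on an interval of length $d(u)$ for each $u$. This curve is used in [2] to locate a cut. It also measures the work needed to compute the vector.

**Theorem 4.** *Let $p=\mathrm{pr}_\alpha(s-r)$ be nonzero, with $p\ge0$ and $r\ge0$.*

1. *A schedule of volume $k$ whose output is at least $p$ at every vertex costs at least $\Gamma(p)/(3\ln4k)$.*
2. *For any $\delta\in(0,1)$, some schedule of cost at most $\Gamma(p)/\delta$ has an output $\tilde p$ with $\sum_u(p(u)-\tilde p(u))_+\le\delta$.*

The upper bound combines the square-root rule for broadcast cycles [1] with a local stopping rule [10]. The lower bound shows that no order improves on it by more than a logarithmic factor.

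**Proof of Theorem 4.** Let $a=p/\alpha$. For the first claim, Proposition 1, Theorem 1, and Jensen's inequality give $\sum_{u\in S}a(u)/N(u)\le\mathbb E\Theta\le3\ln4k$. By Cauchy-Schwarz,
$$\Gamma(p)\le\Big(\sum_uc(u)N(u)\Big)\Big(\sum_{u\in S}\frac{a(u)}{N(u)}\Big)\le3\ln(4k)\sum_uc(u)N(u).\tag{3}$$

For the second claim, follow the walk, and on each arrival at $u$ *accept* the visit with probability $q(u)=a(u)/(a(u)+r(u))$, where $0/0=0$. Abandon the walk at the first visit that is not accepted. The expected numbers of arrivals solve $b=s+(bq)Q$, which has a unique solution because $\alpha>0$. The PageRank equation says that $a+r=s+aQ$, so $b=a+r$. Thus the expected number of accepted visits to $u$ is $a(u)$, and the walk stops at $u$ without being abandoned with probability $p(u)$.

Let $\nu(u)=\delta^{-1}\sqrt{\Gamma(p)\,a(u)/c(u)}$. Then $\sum_uc(u)\nu(u)=\Gamma(p)/\delta$, and the accepted visits have expected $\nu$-load $\delta$. By Markov's inequality and Proposition 2, `Spread`$(\nu)$ contains them as a subsequence with probability at least $1-\delta$. □

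The same argument applies to the problem of Florescu, Peres, and Rácz [6]. Unit mass is placed in a finite set $A$ of a locally finite graph. A *toppling* divides some or all of the mass at a vertex equally among its neighbors. Let $T_q$ be the least number of topplings that leave mass at least $q$ outside $A$.

Start simple random walk from the initial mass, and let $\tau_A$ be its exit time from $A$. For a stopping time $\tau$, let $a_\tau(u)$ be the expected number of visits to $u$ before $\tau$. Define
$$\Gamma_q=\inf\Big\{\Big(\sum_u\sqrt{a_\tau(u)}\Big)^2:\ \tau\le\tau_A,\ \Pr[\tau=\tau_A<\infty]\ge q\Big\}.$$

**Corollary 1.** *For $0<q<q+\delta\le1$,*
$$\frac{\Gamma_q}{3\ln(4\,\mathrm{vol}(A))}\le T_q\le\frac{\Gamma_{q+\delta}}\delta.$$

**Proof.** Given a sequence of topplings, let $\sigma$ list those that lie in $A$. Mass can leave $A$ only along walks for which $X_0,\dots,X_{\tau_A-1}$ is a subsequence of $\sigma$. If mass $q$ leaves, then $L$ is one of the stopping times in the definition of $\Gamma_q$. Apply Theorem 1 with $Q=P$ to the finite graph formed by the edges that meet $A$. The argument for (3), with $a=a_L$ and $c=1$, gives the lower bound.

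For the upper bound, take a stopping time $\tau$ from the definition of $\Gamma_{q+\delta}$ with $Z=\sum_u\sqrt{a_\tau(u)}$ finite, and put $\nu=Z\sqrt{a_\tau}/\delta$. The walk before time $\tau$ has expected $\nu$-load $\delta$. Hence `Spread`$(\nu)$ moves mass at least $q$ out of $A$, using at most $Z^2/\delta$ topplings. □

## 7 Finding nearly optimal schedules

Choosing the best schedule appears to require a search over orders. Lemma 4 lets us fix the order in advance, and what remains is a convex problem in the counts.

**Theorem 5.** *Suppose we are given a connected graph, positive integer costs $c$, a nonempty set $C$, a rational starting distribution $s$, and rationals $\alpha\in(0,1)$ and $\delta\in(0,\frac1{25})$. Let $\mu=[\mathrm{pr}_\alpha(s)](C)$, and let $\mathrm{OPT}$ be the least cost of a schedule with $p(C)\ge(1-\delta)\mu$. With probability at least $2/3$, a randomized algorithm finds a schedule with $p(C)\ge(1-25\delta)\mu$ and cost*
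$$O\Big(\log\log\frac n{\alpha\mu}+\log\frac1\delta\Big)\cdot\mathrm{OPT}.$$
*The schedule is returned as an input to* `Phases`*. The expected running time is polynomial in the input length, $1/\alpha$, and $1/\delta$.*

**Proof of Theorem 5.** We first condition the walk to stop in $C$. Let $g(u)=[\mathrm{pr}_\alpha(\chi_u)](C)$, which is positive. The conditioned walk starts from $sg/\mu$ and is the reversible chain
$$Q(u,w)=(1-\alpha)W(u,w)\frac{g(w)}{g(u)},\qquad\pi(u)=d(u)g(u)^2.$$
We use this chain for the rest of the proof. For any schedule, $p(C)/\mu$ is the probability that the whole conditioned walk is served.

The conditioned walk has $\Pr[\zeta>\ell]\le(1-\alpha)^\ell/\mu$, and $\log(1/\mu)$ is polynomial in the input length. It can therefore be sampled in expected polynomial time. Repeated passes over $V$ also show that $\mathrm{OPT}\le\lceil\alpha^{-1}\ln\frac1{\delta\mu}\rceil\sum_uc(u)$.

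*The guide.* The expected number of visits to $u$ is $b(u)=[\mathrm{pr}_\alpha(s)](u)\,g(u)/(\alpha\mu)$. Let $y(u)=b(u)/\pi(u)$ if $b(u)\ge\delta/n$, and let $y(u)=0$ otherwise. The walk visits $\{y=0\}$ with probability at most $\delta$.

Put $\xi=\alpha\mu\delta/n$. Where $y>0$, both $[\mathrm{pr}_\alpha(s)](u)$ and $g(u)$ lie in $[\xi,1]$, so $\xi/(\alpha\mu n)<y(u)\le1/(\alpha\mu\xi)$. We take $\lambda_0=\xi/(\alpha\mu n)$ and $J=\lceil\log_2(n/\xi^2)\rceil$, and choose $R$ and $K$ as in Lemma 4 with $\eta=\delta$. Then $K=O(\log\log\frac n{\alpha\mu}+\log\frac1\delta)$.

*Comparison with the optimum.* Let $N$ and $x$ belong to an optimal schedule, so that $\Pr[L<\zeta]\le\delta$ and $\pi x\le b$. Let $D=\{u:\pi(u)x(u)<b(u)/2\}$, and let $e(u)$ be the probability that the walk from $u$ makes no later visit to $D$.

By considering the last visit, the walk meets $D$ with probability $\beta=\sum_{u\in D}b(u)e(u)$. It meets $D$ and has its last visit there served with probability $\sum_{u\in D}\pi(u)x(u)e(u)\le\beta/2$. The difference is at most $\Pr[L<\zeta]$, so $\beta\le2\delta$.

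Every vertex outside $D\cup\{y=0\}$ is faithful. By Lemma 4, with probability at least $1-5\delta$ the whole walk is admissible and each piece has $KN$-load at most 1.

*The convex program.* For an admissible walk $\gamma$, let $H_\gamma(\nu)$ be the minimum of 1 and the reciprocals of the $\nu$-loads of its nonempty pieces. Let $H_\gamma=0$ for other walks. The harmonic mean is concave, so $H_\gamma$ is concave and nondecreasing. If $H_\gamma(\nu)=1$, then `Phases`$(y,\nu)$ serves all of $\gamma$.

Sample $t$ independent walks, and minimize $\sum_uc(u)\nu(u)$ over those $\nu\ge0$ for which the sample average of $H_\gamma(\nu)$ is at least $1-6\delta$. By the Chernoff bound, $KN$ is feasible with probability $1-e^{-\Omega(\delta t)}$. The feasible set is then convex and upward closed, has an exact membership test, and contains every constant vector whose value is at least the longest sample length. Restrict it to a box using the bound on $\mathrm{OPT}$. The ellipsoid method optimizes a linear function to small additive error over a bounded convex body, given a membership test and a ball inside it [7]. It therefore finds a feasible $\nu$ of cost at most $K\cdot\mathrm{OPT}+1$.

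*Rounding.* Return `Phases`$(y,N')$, where $N'=\lfloor4\nu\rfloor$. Its cost is at most $8(K\cdot\mathrm{OPT}+1)$. At least a $1-12\delta$ fraction of the samples have $H_\gamma(\nu)\ge\frac12$. Along such a walk $\nu\ge\frac12$, so $N'\ge2\nu$ there, and $H_\gamma(N')=1$.

There are at most $(4K\cdot\mathrm{OPT}+5)^n$ possible vectors $N'$. A fixed vector with $\Pr[H_\gamma(N')<1]>25\delta$ does this well on the sample with probability at most $e^{-3\delta t}$. By a union bound, a polynomial number of samples suffices. □

The table summarizes the slowdown for the three replacements we have considered, when the loss is a small constant.

| Replacement | Graphs | Slowdown |
|---|---|---|
| Random order | directed | can be $\Omega(n/\log n)$ |
| Random order | undirected | $O(\log k)$, and can be $\Omega(\log k/(\log\log k)^2)$ |
| Sweep order | undirected | $O(\log\log B)$ |

We have not closed the gap in the second row. We also do not know whether the doubly logarithmic factors in Theorems 3 and 5 can be replaced by constants.

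## 8 Appendix

**Proof of Proposition 1.** Place a token at $X_0$. Whenever the schedule pushes the token's vertex, let the token take the next step of the walk, or stop if the walk stops there. By induction on the number of pushes, $r(u)$ is the probability that the token is waiting at $u$, and $p(u)$ is the probability that it has stopped at $u$. The amount pushed in a step is the probability that the token acts in that step.

The token matches the walk to $\sigma$ greedily, and greedy matching finds the longest prefix that is a subsequence. It therefore acts exactly $L$ times, which proves the first sentence.

For the second sentence, $p(u)-p'(u)$ is at most the probability that the walk stops at $u$ and is a subsequence of $\sigma$ but not of the other schedule. Summing over $u$ gives the bound. □

**Proof of Proposition 2.** The bound on the counts is immediate. Given $\gamma_1,\dots,\gamma_\ell$ of load at most 1, put $t_0=0$, and let $t_i$ be the least multiple of $1/\nu(\gamma_i)$ that exceeds $t_{i-1}$. Then $t_i\le t_{i-1}+1/\nu(\gamma_i)$, so $t_\ell\le1$. Each $t_i$ is thus the time stamp of a push at $\gamma_i$, and these stamps strictly increase. □

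**Proof of Proposition 3.** For the first claim, let $h\ge8$ be even. Start at the root of the complete $h$-ary tree of depth $h$, with $\alpha=1/h$. The schedule processes levels $0,\dots,h-1$ in order, pushing each vertex $t=\lceil\log_2h\rceil$ times in a row.

At each level, the token remains in place through all $t$ pushes with probability at most $1/h$, and moves to the parent with probability at most $1/h$. It stops with probability between $1/h$ and $2/h$. The output therefore has probability at least $\frac12(1-4/h)^h\ge2^{-9}$ at depths $h/2$ and greater.

A random push acts on the token with probability at most $t/T$, so the token acts at most $Kt$ times in expectation. The expected output at those depths is then at most $2Kt/h$. Loss at most $2^{-10}$ forces $K\ge h/(2^{11}t)$. Since $\log k=\Theta(h\log h)$, the claim follows.

For the third claim, use the same argument for the lazy walk on a directed cycle of length $h$, with the vertices in place of the levels.

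For the second claim, take the path $0,1,\dots,\ell$, start at 0, and let $\alpha=\frac12$. The schedule $0,1,\dots,\ell$ gives $p(\ell)\ge8^{-\ell}/2$. To stop at $\ell$, the token must act at least $\ell+1$ times. Under the random schedule this has probability at most $K^{\ell+1}/(\ell+1)!$, which is at most $16^{-\ell-1}$ when $K\le\ell/50$. The expected loss then exceeds $\eta=8^{-\ell}/4$. □
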